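\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts,cite,enumerate,geometry}
\usepackage[mathscr]{eucal}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\bldr}{\boldsymbol{r}}
\newcommand{\blds}{\boldsymbol{s}}
\newcommand{\bldp}{\boldsymbol{p}}
\newcommand{\bldq}{\boldsymbol{q}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\gs}{\mathscr{G}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\pf}{\par\noindent{\bf Proof:}\;}
\newcommand{\epf}{$\qquad\Box$\par}

\newtheorem{define}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{A Finite-State Wall-Following Rule for 3D Navigation of a Mobile Robot through Unknown Tunnels and Contractible Mazes}
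\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a three-dimensional counterpart of the left-hand rule: an explicit cyclic list of twelve moves on the cubic lattice. With it, a finite automaton that leaves no marks searches every finite contractible 3D maze in linear time. The same rule drives a constant-speed robot with a one-bit proximity sensor through an unknown tunnel, with no condition on the principal directions of the wall. The time is linear in the area of the surface being followed, which is the optimal order in the worst case. We assume that a ball of known radius can roll along the inner side of the wall, that the robot starts at a prescribed distance from the wall and turns tightly enough, and that sensing and motion are exact. The proof rests on Bennequin's theorem about Legendrian knots.
\end{abstract}

\section{Introduction}
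We study how a mobile robot can find its way through an unknown 3D tunnel if it senses only the nearby wall, builds no map, and leaves no marks. The problem arises when small aerial or underwater vehicles inspect pipes, mines, or flooded caves. In the plane, it is solved by keeping one hand on the wall. This rule needs no knowledge of the scene and underlies many navigation algorithms with proven convergence \cite{LuSt87,HoMaSa15}. In space, the wall is a surface, and staying close to it does not single out any direction of motion.
\par
Matveev and Savkin \cite{MaSa18} (see also \cite{MaMaSa20}) extract a direction from the shape of the wall: their robot estimates the direction of least normal curvature. This is justified for \emph{regular} tunnels, in which that direction is everywhere transversal to the cross-sections. A single umbilic point, let alone a flat or spherical patch, destroys regularity. The method of \cite{ElSa22} requires sensing whole cross-sections. General 3D scenes can be explored by depth-first search on a grid \cite{BrSa09}, but then the memory grows with the scene.
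\par
The same difficulty is known in discrete form. A finite automaton can search all finite simply connected plane mazes \cite{Do71}, but not all finite plane mazes \cite{Bu78}. For the latter, two pebbles suffice \cite{BlKo78}, whereas no finite team of automata searches all 3D mazes \cite{BlSa77}. Positive results for a single finite automaton in space concern special shapes, such as boxes \cite{AmRaBr23}, or let it deposit material \cite{KoLiSc23}. Likewise, the standard trackers of voxel surfaces keep a queue or label the visited faces \cite{ArFrHe81,Ko99}, and under certain assumptions on the tracker, a queue is unavoidable for general surfaces \cite{HeRo98}. We are not aware of an earlier finite-state rule without marks that explores the wall of every maze shaped like a topological ball.
\par
The aim of this paper is to present such a rule. Its internal state is an index from $1$ to $12$ and a parity bit. We prove that if the resulting walk along a wall closes up into a loop contractible in the free space, then it has touched every face of this wall (Theorem~\ref{th.rule}). Hence a finite automaton searches every finite contractible 3D maze in linear time (Corollary~\ref{cor.maze}). We then use the rule to navigate a nonholonomic robot that senses only whether the wall is closer than a given distance (Theorem~\ref{th.tunnel}). Starting at this distance inside a tunnel, regular or not, the robot reaches an end if the tunnel is finite, goes to infinity if it is endless, and circulates if it is a ring. Branched tunnels without loops are covered as well. The time is linear in the area of the surface being followed, and no deterministic controller with a sensor of limited range has a better worst-case order (Proposition~\ref{prop.low}).
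\par
The results on tunnels need a known clearance near the wall and a turning radius that is small against it. Sensing and maneuvers are assumed exact, and robustness to noise is not claimed. Unlike the objective of \cite{MaSa18} for closed tunnels, ours permits backtracking and keeps the distance to the wall in a band instead of making it converge. The robot scans the wall, and the constants in our estimates are large.
\par
The idea of the proof comes from contact topology. We place a deformed cubic lattice so that its edges are tangent to the standard contact structure, in the manner of Giroux's contact cell decompositions \cite{Gi02}. The walk then runs along the dividing set of the digitized wall, in the sense of \cite{Gi91}, and Theorem~\ref{th.rule} is modelled on Giroux's tightness criterion \cite{Ho00}. The new points are the explicit local rule that traces this set and its use for navigation. No acquaintance with the theory is required: the only fact taken from it is Bennequin's theorem \cite{Be83}.
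\par
Sections~\ref{sec.env} and \ref{sec.ass} describe the scene, the robot, and the assumptions. Section~\ref{sec.rule} presents the rule and the main results. Section~\ref{sec.tech} collects technical facts, and the main results are proved in Sections~\ref{sec.pr1} and \ref{sec.pr2}.
\par
We adopt the following notations:
\begin{itemize}
\item $\spr{\cdot}{\cdot}$, $\|\cdot\|$, and $e_1,e_2,e_3$, inner product, norm, and standard basis of $\br^3$;
\item $N(\blds)$, unit normal to the wall $S$, directed to the side of the robot;
\item $d(\bldr)$ and $\bpi(\bldr)$, distance from $\bldr$ to $S$ and the point of $S$ nearest to $\bldr$;
\item $S(d_\ast):=\{\blds+d_\ast N(\blds):\blds\in S\setminus\partial S\}$, surface to be followed;
\item $K^j$, union of the cells of dimension $\le j$ of a complex $K$;
\item $H_1(\cdot)$, first homology group with integer coefficients.
\end{itemize}

\section{Tunnel environment and robot}
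\label{sec.env}
A \emph{wall} is a connected embedded $C^2$-smooth surface $S\subset\br^3$, possibly with boundary, that is closed as a set and carries a continuous unit normal $N$. The next definition is that of \cite{MaSa18}, with less smoothness.
\begin{define}
A \emph{tunnel} is a wall equipped with a proper surjective submersion $B:S\to\boldsymbol{B}$ whose fibres, called \emph{meridians}, are simple closed curves. It is \emph{open} if $\boldsymbol{B}$ is a compact interval (then $\partial S$ consists of the two extreme meridians), \emph{endless} if $\boldsymbol{B}=\br$, and a \emph{ring} if $\boldsymbol{B}$ is a circle. In the last two cases, $\partial S=\emptyset$.
\end{define}
Thus a tunnel is a circle bundle over $\boldsymbol{B}$. The progress of the robot $\bldr(t)$ is measured by $b(t):=B(\bpi[\bldr(t)])$. If $\partial S\ne\emptyset$, the robot \emph{arrives at an end} when the distance from $\bpi(\bldr)$ to $\partial S$ becomes less than a given $\delta_s>0$. The mission is then terminated.
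\par
Nothing ties $B$ to the shape of $S$. For example, a tunnel may contain long blind branches that look from the inside just like the main passage. This is why we do not ask $b(t)$ to be monotone.
\par
The robot moves along its centerline at a constant speed $v>0$. It is controlled by the pitch and yaw rates, so its angular velocity is normal to the centerline. The norm of this velocity is at most $v/R$, where $R>0$ is the minimal turning radius. The only sensor reports whether $d(\bldr)\ge d_\ast$. The robot must keep $d_-<d(\bldr)<d_+$, where $0<d_-<d_\ast<d_+$ are given.

\section{Assumptions of theoretical analysis}
\label{sec.ass}
\begin{assumption}
\label{ass.ball}
For every $\blds\in S$, the open ball of radius $d_+$ centered at $\blds+d_+N(\blds)$ is disjoint from $S$.
\end{assumption}
This holds under the assumptions of \cite{MaSa18}, by Lemma~5.1 there. It implies that $\blds$ is the unique point of $S$ nearest to $\blds+aN(\blds)$ if $0<a<d_+$. By invariance of domain, the \emph{collar}
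$$
Z:=\{\blds+aN(\blds):\ \blds\in S\setminus\partial S,\ 0<a<d_+\}
$$
is open and homeomorphic to $(S\setminus\partial S)\times(0,d_+)$. A path on which $0<d<d_+$ can leave $Z$ only through a point $\blds+aN(\blds)$ with $\blds\in\partial S$. We put
$$
D:=\{\bldr:\ d(\bldr)\ge d_+\},\qquad \Omega:=Z\cup D .
$$
Moving the points of $Z$ along the normals is a deformation retraction of $\Omega$ onto $D$.
\par
The next assumption concerns tunnels. It expresses that the robot is inside the tunnel, where a meridian spans a cross-section.
\begin{assumption}
\label{ass.in}
A meridian, moved along the normals into $Z$, is contractible in $\Omega$.
\end{assumption}
\begin{define}
A wall is \emph{tree-like} if every loop in $Z$ is contractible in $\Omega$.
\end{define}
Open and endless tunnels that satisfy Assumption~\ref{ass.in} are tree-like, since their fundamental group is generated by a meridian. Other examples are caves with any number of forks, chambers, and dead ends but no circular passages, and all walls homeomorphic to a sphere.
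\begin{assumption}
\label{ass.turn}
The turning radius satisfies $R\le\rho/3$, where $\rho:=\min\{d_\ast-d_-,\,d_+-d_\ast\}$.
\end{assumption}

\section{Wall-following rule and main results}
\label{sec.rule}
We start with the lattice $\bz^3$. Its points are \emph{nodes}, and its \emph{cells} are the nodes and the closed unit edges, squares, and cubes. A \emph{maze} is any set $F\subset\bz^3$ of \emph{free} nodes. A cell is free if all its vertices are free.
\par
At a node $\bldp=(x,y,z)$, we put $U:=(-1)^ze_1$, $V:=(-1)^ze_2$, $W:=e_3$ and define twelve moves $m_i$, indexed modulo $12$:
\begin{equation}
\label{table}
{\small\setlength{\arraycolsep}{3pt}
\begin{array}{c|cccccccccccc}
i&1&2&3&4&5&6&7&8&9&10&11&12\\ \hline
m_i&U&U{+}W&U{+}V&V{-}W&V&V{+}W&W&-V&-U{-}V&-U&-W&U{-}W\\
\bar\imath&10&12&9&6&8&4&11&5&3&1&7&2
\end{array}}
\end{equation}
The move with index $\bar\imath$ at $\bldp+m_i$ leads back to $\bldp$. Let $c(\bldp,i)$ be the smallest cell containing $\bldp$ and $\bldp+m_i$. It is an edge or a square.
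\par\medskip
{\bf Wall-following rule.} A \emph{state} is a pair $(\bldp,i)$ with $\bldp\in F$. One step replaces it by
\begin{equation}
\label{rule}
T(\bldp,i):=\begin{cases}(\bldp+m_i,\ \bar\imath+1)&\text{if $c(\bldp,i)$ is free},\\ (\bldp,\ i+1)&\text{otherwise}.\end{cases}
\end{equation}
To execute it, one has to remember only $i$ and the parity of $z$.
\par
The segments joining successive nodes of an orbit of $T$ form its \emph{polygon}. It lies in one connected component $K$ of the union $\overline K$ of all free cells. The components of $\br^3\setminus K$ are called \emph{obstacles}. A state $(\bldp,i)$ with $\bldp\in K$ is a \emph{touch} of the obstacle $O$ if $\|m_i\|=1$ and $\bldp+m_i\in O$. If nodes are viewed as centers of voxels, the touches of $O$ correspond to the square faces of its wall.
\begin{theorem}
\label{th.rule}
Let $F\subset\bz^3$ be any maze and let an orbit of $T$ contain a touch of an obstacle $O$. Suppose that the orbit is periodic and its polygon is contractible in $K$. Then the orbit contains every touch of $O$ exactly once per period and contains no other touches. Moreover, $O$ is simply connected.
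\end{theorem}
\begin{corr}
\label{cor.maze}
There is a finite automaton with a compass that sees only which of the six adjacent nodes are free, moves only between adjacent free nodes, leaves no marks, and has the following property. If $F$ is finite and $\overline K$ is contractible, then from any starting node it visits all of $F$ within $21|F|$ moves.
\end{corr}
The automaton is not required to halt. The corollary applies whenever the free voxels form a topological ball, since $\overline K$ is a deformation retract of the interior of their union. Contractibility cannot be weakened to connectedness of $\overline K$ and its complement, because all connected mazes in a single layer would then be admitted, contrary to \cite{Bu78}.
\par
Now we return to the robot. A \emph{shift} by a vector $A\neq0$ is the following open-loop maneuver. The robot makes a full turn of radius $R$ in a plane that contains its centerline and is parallel to $A$. When it is headed along $A$, it interrupts the turn for a straight run of length $\|A\|$. The shift translates the robot by $A$ and restores its attitude. Its path has length $2\pi R+\|A\|$ and stays within $2R$ of the segment between its endpoints.
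\par\medskip
{\bf Navigation law.} Choose a mesh $h>0$ such that
\begin{equation}
\label{mesh}
h\le\frac{\rho}{200}\qquad\text{and, if }\partial S\ne\emptyset,\qquad h\le\frac{\rho\,\delta_s}{16\,d_+}.
\end{equation}
Attach the lattice $h\bz^3$ to the initial body frame, and call a node free if $d\ge d_\ast$ at it. The robot first shifts to the six adjacent nodes and back in order to find a touch. From then on, it executes \eqref{rule}. At every step, it goes round the vertices of $c(\bldp,i)$ by shifts and reads the sensor at each of them. If all are free, it then shifts by $hm_i$.
\par
A step takes at most five shifts. This controller is a finite automaton with a finite repertoire of maneuvers, and it does not depend on the wall. We count time from the beginning of the first step. For $E\subset\br^3$, let $\mathscr{A}(E)$ be the area of the part of $S(d_\ast)$ within distance $\rho$ of $E$.
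\begin{theorem}
\label{th.tunnel}
Let Assumptions~{\rm\ref{ass.ball}} and {\rm\ref{ass.turn}} and inequalities \eqref{mesh} hold, and let the robot start at any point of $S(d_\ast)$ with any attitude. Then throughout the mission, the robot stays in $Z$ and $|d(\bldr)-d_\ast|\le2R+2h<\rho$. Furthermore:
\begin{enumerate}[{\bf i)}]
\item If $S$ is tree-like and compact and $\partial S\neq\emptyset$, the robot arrives at an end. This covers all open tunnels satisfying Assumption~{\rm\ref{ass.in}}.
\item If $S$ is tree-like and non-compact and $\partial S=\emptyset$, then $\|\bldr(t)\|\to\infty$. In an endless tunnel satisfying Assumption~{\rm\ref{ass.in}}, either $b(t)\to+\infty$ or $b(t)\to-\infty$.
\item If $S$ is tree-like and compact and $\partial S=\emptyset$, the motion is periodic and passes within $2h$ of every point of $S(d_\ast)$.
\item In a ring tunnel satisfying Assumption~{\rm\ref{ass.in}}, the motion is periodic and $b(t)$ makes a nonzero net number of revolutions per period.
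\item The total time that the robot spends in a Borel set $E$ (per period, if the motion is periodic) is at most
\begin{equation}
\label{time}
\frac{240\,(2\pi R+2h)}{v\,h^2}\,\mathscr{A}(E).
\end{equation}
\end{enumerate}
\end{theorem}
Let $\mathscr{A}$ denote the area of the whole of $S(d_\ast)$. With $E=\br^3$ and the largest $h$ allowed by \eqref{mesh}, the arrival time in i) and the periods in iii) and iv) are at most $C\mathscr{A}/(v\rho)$. The constant $C$ depends only on $d_+/\delta_s$ in i) and is absolute otherwise. The linear dependence on the area cannot be improved, even by a robot that builds a map.
\begin{proposition}
\label{prop.low}
There is an absolute constant $c>0$ with the following property. Consider any deterministic controller, with unlimited memory, whose sensory data depend only on the part of $S$ within distance $\Lambda\ge\max\{d_+,\delta_s\}$ of the robot. There are open tunnels satisfying Assumptions~{\rm\ref{ass.ball}} and {\rm\ref{ass.in}}, with arbitrarily large $\mathscr{A}$, and starting points on $S(d_\ast)$ from which the robot does not arrive at an end without collision before time $c\mathscr{A}/(v\Lambda)$.
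\end{proposition}

\section{General properties of the rule and technical facts}
\label{sec.tech}
\begin{lemma}
\label{lem.perm}
The map $T$ is a bijection. If an orbit contains a touch, then for each of its states $(\bldp,i)$, the cell $c(\bldp,i)$ lies in a unit cube that is not free.
\end{lemma}
\pf
Exchanging $(\bldp,i)$ with $(\bldp+m_i,\bar\imath)$ whenever $c(\bldp,i)$ is free defines an involution. The map $T$ is this involution followed by $i\mapsto i+1$, and so is a bijection.
\par
Let $T_0$ be the map \eqref{rule} for $F=\bz^3$. Writing $xyz_i$ for the state $((x,y,z),i)$, we find its orbit
\begin{gather*}
000_3\to110_{10}\to010_2\to111_1\to011_{11}\to010_8\to000_6\\
\to011_5\to001_9\to111_4\to100_7\to101_{12}\to000_3 .
\end{gather*}
It lies in one cube and uses every index. Horizontal integer translations and the map $(x,y,z)\mapsto(-x,-y,z+1)$ commute with $T_0$ and generate a group that is transitive on nodes. So every orbit of $T_0$ lies in one cube. If this cube is free, the orbit is also an orbit of $T$ and contains no touch.
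\epf
In particular, an orbit is either periodic or never repeats a state.
\par
Next we deform the lattice by stretching every node into a vertical segment. For $(x,y)\notin\bz^2$, define $\eta(x,y)\in[0,1/2]$ by $\tan\pi\eta=|\sin\pi y|/|\sin\pi x|$. Let $k(z)$ be the continuous function that equals $j$ on $[j,j+1/2]$ and is affine on $[j+1/2,j+1]$ for all $j\in\bz$. We put
$$
\mu:=\tfrac12(\sin^2\pi x+\sin^2\pi y),\qquad \Theta(x,y,z):=\big(x,\ y,\ (1-\mu)k(z)+\mu(z-\eta)\big),
$$
where the last summand is zero if $\mu=0$. The map $\Theta$ is continuous, proper, and onto. It collapses each \emph{post} $\bldp+[0,1/2]e_3$ to the node $\bldp$ and is injective elsewhere. The closures of the preimages of open edges and squares are as follows:
\begin{itemize}
\item a vertical edge is replaced by its upper half;
\item edges parallel to $e_1$ and squares normal to $e_2$ stay in place;
\item edges parallel to $e_2$ and squares normal to $e_1$ are raised by $1/2$;
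\item a horizontal square at height $j$ becomes the saddle $z=j+\eta(x,y)$, which is a disc bounded by four posts and four horizontal edges.
\end{itemize}
The posts and the deformed edges form a graph, called the \emph{net}. The deformed squares are called \emph{panels}. We also introduce
\begin{gather*}
u(z):=(\cos\pi z,\sin\pi z,0),\qquad n(z):=(-\sin\pi z,\cos\pi z,0),\\
\Phi:=\sin2\pi y\,\cos\pi z-\sin2\pi x\,\sin\pi z,\qquad \gs:=\{\Phi=0\}.
\end{gather*}
The rule \eqref{rule} will turn out to be ordinary wall following on the fixed surface $\gs$.
\begin{lemma}
\label{lem.surf}
The set $\gs$ is a smooth surface. It contains the net and is transversal to $n$ along it. The interior of every panel meets $\gs$ in one straight segment, called its \emph{chord}, and $\Phi$ has opposite signs on the two sides of the chord. The chord of a vertical panel joins the midpoints of its horizontal edges. The chord of a saddle is parallel to $e_1+e_2$ and joins the midpoints of two opposite posts.
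\end{lemma}
\pf
If $\Phi=\Phi'_z=0$, then $\sin2\pi x=\sin2\pi y=0$ and so $\|\nabla\Phi\|=2\pi$. Hence $\gs$ is smooth. The net consists of the lines on which either $x,y\in\bz$, or $y,z\in\bz$, or $x,z-1/2\in\bz$. On all of them, $\Phi=0$ and
$$
\spr{\nabla\Phi}{n}=2\pi\big(\cos2\pi x\,\sin^2\pi z+\cos2\pi y\,\cos^2\pi z\big)=2\pi .
$$
Inside a panel normal to $e_2$, we have $\Phi=-\sin2\pi x\,\sin\pi z$ with $\sin\pi z\ne0$. Inside a panel normal to $e_1$, we have $\Phi=\sin2\pi y\,\cos\pi z$ with $\cos\pi z\neq0$. On the saddle $z=j+\eta$ over $(0,1)^2$,
$$
(\cos\pi z,\sin\pi z)=\frac{(-1)^j}{\sqrt{2\mu}}(\sin\pi x,\sin\pi y),\qquad
\Phi=\frac{2(-1)^j}{\sqrt{2\mu}}\sin\pi x\,\sin\pi y\,(\cos\pi y-\cos\pi x).
$$
This vanishes exactly where $x=y$ and $z=j+1/4$, and changes sign there. The other saddles are horizontal translates of these.
\epf
A tame simple closed curve on a two-sided surface in $\br^3$ will be called an \emph{untwisted unknot} if it is unknotted and has zero linking number with its copy pushed slightly off the surface. This property is preserved by isotopies within the surface. The boundary of a tame embedded disc that meets the surface only along this boundary is an untwisted unknot.
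\par
We use the following form of Bennequin's theorem \cite{Be83}.
\begin{quote}
\emph{Let a smooth unknotted simple closed curve in $\br^3=\{(\xi_1,\xi_2,\xi_3)\}$ be Legendrian, i.e., let the form $d\xi_3-\xi_2\,d\xi_1$ vanish on its tangent vectors. Then its linking number with its small translate along the $\xi_3$-axis is at most $-1$. In particular, this number is not zero.}
\end{quote}
The proof of the next lemma is a version of the Legendrian realization argument \cite{Ho00}.
\begin{lemma}
\label{lem.ben}
Let $G$ be a subgraph of the net and let $P$ be its regular neighborhood in $\gs$. A simple closed curve $\gamma\subset P$ whose class in $H_1(P)$ is nonzero is not an untwisted unknot.
\end{lemma}
\pf
The form $\alpha:=\cos\pi z\,dy-\sin\pi z\,dx$ vanishes on the tangent vectors of all lines of the net. In the global coordinates
$$
\xi_1:=z,\qquad \xi_2:=-\pi\spr{\bldr}{u(z)},\qquad \xi_3:=\spr{\bldr}{n(z)},
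$$
we have $\alpha=d\xi_3-\xi_2\,d\xi_1$ and $n=\partial/\partial\xi_3$. Since $\gamma$ is compact, we may assume that $G$ is finite. By Lemma~\ref{lem.surf}, there are a neighborhood $P_0$ of $G$ in $\gs$ and $\delta>0$ such that $\Psi(\bldr,\tau):=\bldr+\tau n$ embeds $P_0\times(-\delta,\delta)$ into $\br^3$. Here $\Psi^\ast\alpha=d\tau+\lambda$, where $\lambda:=\alpha|_{P_0}$. The form $d\lambda$ vanishes nowhere, because the kernel of $d\alpha$ is spanned by $n$.
\par
The surface $P$ consists of discs around the vertices of $G$ and bands along its edges. After an isotopy, $\gamma$ runs through the bands in parallel strands. By shrinking the discs and narrowing the bands, we obtain smooth simple closed curves $\gamma_j\subset P_0$ that are isotopic to $\gamma$ in $\gs$, have bounded lengths, and converge uniformly to a closed edge path $\gamma_\infty$ in $G$. The integral of $\lambda$ over any subarc of $\gamma_\infty$ is zero.
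\par
Since $[\gamma]\ne0$ in $H_1(P)=H_1(G)$, the path $\gamma_\infty$ traverses some edge $e$ with algebraic multiplicity $l\ne0$. Pick a smooth vector field $Y$ on $P_0$, supported near the midpoint of $e$, such that $\int_e d\lambda(Y,\cdot)\ne0$, and let $\psi_\theta$ be its flow. Then
$$
\frac{d}{d\theta}\Big|_{\theta=0}\oint_{\psi_\theta(\gamma_\infty)}\lambda=l\int_e d\lambda(Y,\cdot)\ne0 .
$$
So for a small $\theta_0>0$, the integrals of $\lambda$ over $\psi_{\pm\theta_0}(\gamma_\infty)$ have opposite signs, and its integrals over all subarcs of $\psi_\theta(\gamma_\infty)$ with $|\theta|\le\theta_0$ are less than $\delta/4$ in absolute value. Line integrals pass to the limit under uniform convergence with bounded lengths, here uniformly in the subarc and in $\theta$. Hence the same is true of $\gamma_j$ for a large $j$, with $\delta/2$ in place of $\delta/4$. By continuity, $\oint_{\beta}\lambda=0$ for some $\beta=\psi_\theta(\gamma_j)$ with $|\theta|\le\theta_0$.
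\par
It follows that $t\mapsto\Psi\big(\beta(t),-\int_{\beta|[0,t]}\lambda\big)$ is a simple closed Legendrian curve. Scaling its $\tau$-coordinate down to zero gives an isotopy that takes this curve to $\beta$, and takes its small translate along $n$ to the copy of $\beta$ pushed off $\gs$. By Bennequin's theorem, $\beta$ is not an untwisted unknot, and so neither is $\gamma$.
\epf
Now we fix a component $K$ of $\overline K$ and thicken the sets
$$
G:=\Theta^{-1}(K^1),\qquad X:=\Theta^{-1}(K^2).
$$
The net, the panels, and $\gs$ form a locally finite family of semianalytic sets. Therefore they are subcomplexes of a triangulation of $\br^3$ \cite{Lo64}. All regular neighborhoods below are derived neighborhoods in this triangulation, so they respect these subcomplexes \cite[Ch.~3]{RoSa72}.
\par
Let $H$ be a regular neighborhood of $G$. It meets every panel of $X$ in a collar of its boundary. The rest of the panel is a disc $\Delta$, which crosses $\gs$ in a single arc by Lemma~\ref{lem.surf}. Thicken these discs into disjoint \emph{plates} $\Delta\times[-1,1]$ that are attached to $H$ along $\partial\Delta\times[-1,1]$, miss the net, and meet $\gs$ in $(\Delta\cap\gs)\times[-1,1]$. The union $M$ of $H$ and the plates is a regular neighborhood of $X$. Also, $M\cap\gs$ is a regular neighborhood in $\gs$ of the graph $X\cap\gs$, which consists of $G$ and the chords of the panels of $X$. We put
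$$
\Sigma:=\partial M,\qquad \Sigma_\pm:=\Sigma\cap\{\pm\Phi\ge0\},\qquad \Gamma:=\Sigma\cap\gs=\partial\Sigma_\pm=\partial(M\cap\gs).
$$
\par
For an obstacle $O$, the set $\Theta^{-1}(O)$ is a component of $\br^3\setminus X$, and $O':=\Theta^{-1}(O)\setminus M$ is a component of $\br^3\setminus M$. Collapsing the posts does not change homotopy types. So $M$ is homotopy equivalent to $K^2$, and $O'$ to $O$. The surface $\Sigma_O:=\partial O'$ is connected. Otherwise, since $M$ and $O'$ are connected, some loop would cross a component of $\Sigma_O$ exactly once, which is impossible in $\br^3$.
\begin{lemma}
\label{lem.orb}
The orbits of $T$ in $K$ are in one-to-one correspondence with the components of $\Gamma$. If an orbit contains a touch of $O$, its curve lies in $\Sigma_O$. If an orbit is periodic and its polygon is contractible in $K$, its curve is closed and contractible in $M$.
\end{lemma}
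\pf
We first find the cyclic order in which all edges of the net and all chords leave a post on $\gs$. On the vertical line through a node $\bldp$, we have $\nabla\Phi=2\pi n$. So $\varsigma:=\spr{\bldr-\bldp}{u(z)}$ and $z$ are coordinates on $\gs$ near this line, and they induce the same orientation of $\gs$ for all $\bldp$. We draw $\varsigma$ to the right and $z$ upward. If $\bldp$ has height $j$, then
$$
u(j)=U,\qquad u(j+1/4)=(U+V)/\sqrt2,\qquad u(j+1/2)=V .
$$
Going counterclockwise round the post of $\bldp$, we therefore meet edges and saddle chords in the directions
\begin{equation}
\label{order}
\underbrace{U,\ U+V,\ V}_{\text{right side}},\qquad W,\qquad\underbrace{-V,\ -U-V,\ -U}_{\text{left side}},\qquad -W .
\end{equation}
\par
The remaining chords are vertical and end at midpoints of horizontal edges. Every horizontal edge leaves exactly one of its two posts to the right. Slide the ends of the vertical chords along the edge to that post. Since $\gs$ is transversal to $n$ along the edge, the edge has a well-defined lower and upper side in $\gs$. So the chord that goes down lands just before this edge in \eqref{order}, and the chord that goes up lands just after it. The vectors $U$ and $V$ change sign from one level to the next. Hence these chords now lead to the posts of $\bldp+U\mp W$ for the edge $U$, and of $\bldp+V\mp W$ for the edge $V$. The resulting cyclic order is exactly \eqref{table}.
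\par
The edge or chord with index $i$ at $\bldp\in K$ belongs to $X$ if and only if $c(\bldp,i)$ is free. The edges of a free square are free, so the chords of $X$ slide only along edges of $X$. Such slides do not change the neighborhood $M\cap\gs$ up to isotopy. The boundary curves of the neighborhood of a graph on an oriented surface are traced by arriving at a vertex along an edge and leaving along the next edge of the graph in the cyclic order \cite[Sect.~3.2]{MoTh01}. With the posts as vertices, this is the rule \eqref{rule}, which proves the first claim.
\par
When the rule skips the index of a touch of $O$, the curve crosses the corresponding edge of the net. This edge, apart from its initial point, lies in $\Theta^{-1}(O)$. Hence the curve meets $\Sigma_O$ and so lies in it.
\par
Finally, the curve of a periodic orbit is closed and is homotopic in $M$ to a loop in $X\cap\gs$. The image of this loop under $\Theta$ differs from the polygon only by homotopies within free squares. It remains to note that $\pi_1(M)\cong\pi_1(X)\cong\pi_1(K^2)\cong\pi_1(K)$.
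\epf
\begin{lemma}
\label{lem.half}
For either sign, a simple closed curve in $\Sigma_\pm$ whose class in $H_1(\Sigma_\pm)$ is nonzero is not an untwisted unknot on $\Sigma$.
\end{lemma}
\pf
We treat $\Sigma_+$; the other case is the same. The graph $G$ lies in the boundary $\gs$ of the manifold $\{\Phi\ge0\}$. Hence its regular neighborhood $H\cap\{\Phi\ge0\}$ is a collar over $P:=H\cap\gs$, and the surface $P_+:=\partial H\cap\{\Phi\ge0\}$ is a parallel copy of $P$. So the conclusion of Lemma~\ref{lem.ben} holds for curves in $P_+$.
\par
The annulus along which a plate is attached meets $P_+$ in one strip, which is a neighborhood of an arc with both ends on $\partial P_+$. Let $P'_+$ be the surface that remains after these strips are removed. Then $\Sigma_+$ consists of $P'_+$ and two half-discs per plate, each glued along a single arc of its boundary. Thus any simple closed curve in $\Sigma_+$ can be isotoped in $\Sigma_+$ into $P'_+$. If its class in $H_1(\Sigma_+)$ is nonzero, so is its class in $H_1(P'_+)$. Since $P_+$ is obtained from $P'_+$ by attaching bands, the map $H_1(P'_+)\to H_1(P_+)$ is injective. Lemma~\ref{lem.ben} completes the proof.
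\epf

\section{Proofs of Theorem~\ref{th.rule} and Corollary~\ref{cor.maze}}
\label{sec.pr1}
We need two classical facts \cite[Chs.~4, 6]{He76}. By Dehn's lemma, a simple closed curve on the boundary of a 3-manifold that is contractible in the manifold bounds a properly embedded disc. By the loop theorem, a connected closed tame surface of positive genus in $\br^3$ has a \emph{compressing disc}. This is an embedded disc that meets the surface exactly in its boundary, the boundary being non-contractible on the surface.
\begin{lemma}
\label{lem.genus}
Every connected closed tame surface $Q\subset\br^3$ of positive genus contains a non-separating untwisted unknot.
\end{lemma}
\pf
We use induction on the genus. Take a compressing disc. If its boundary does not separate $Q$, we are done. Otherwise, it cuts $Q$ into two parts of positive genus. One of them together with the disc forms a closed surface $Q'$ of smaller positive genus, which contains a non-separating untwisted unknot. By an isotopy of $Q'$, move this curve, and a loop that crosses it once, off the disc. Both then lie in $Q$.
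\epf
\medskip
\noindent{\bf PROOF OF THEOREM~\ref{th.rule}.}
By Lemma~\ref{lem.orb}, the orbit corresponds to a closed component $\gamma$ of $\Gamma$ that lies in $\Sigma_O$ and is contractible in $M$. By Dehn's lemma, $\gamma$ bounds a properly embedded disc $\Delta\subset M$, and so is an untwisted unknot.
\par
Let $A_\pm$ be the component of $\Sigma_\pm$ that contains $\gamma$. By Lemma~\ref{lem.half}, $\gamma$ is null-homologous in both $A_+$ and $A_-$. A boundary circle of a connected surface is null-homologous only if the surface is compact and has no other boundary. Hence $A_+\cup A_-$ is a closed surface. It coincides with the connected surface $\Sigma_O$, and $\gamma$ is the only component of $\Gamma$ on it. By Lemma~\ref{lem.orb}, every touch of $O$ belongs to our orbit, and no touch of another obstacle does. The states within one period are distinct, so each touch occurs once per period.
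\par
Suppose that $A_+$ has positive genus. Apply Lemma~\ref{lem.genus} to $A_+\cup\Delta$ and move the resulting curve off $\Delta$. We get an untwisted unknot with a nonzero class in $H_1(\Sigma_+)$, contrary to Lemma~\ref{lem.half}. So $A_+$ is a disc, and likewise $A_-$. Thus $\Sigma_O$ is a tame sphere and $O'$ is a component of its complement. Hence $O'$ and $O$ are simply connected.
\epf
\medskip
\noindent{\bf PROOF OF COROLLARY~\ref{cor.maze}.}
Place the origin at the starting node. The automaton descends until the node below it is not free, which gives a touch with $i=11$. Then it executes \eqref{rule}. To test a square, it looks at the two adjacent vertices. If both are free, it steps to one of them and looks at the fourth vertex, and then goes on to it or returns. So a step costs at most one move for an edge and two for a square, and a period costs at most $18|F|$ moves.
\par
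At every touch with $i=11$, the automaton also climbs as far as possible and descends back. The orbit is periodic since $F$ is finite, and its polygon is contractible in $K=\overline K$. By Alexander duality, there is only one obstacle. So by Theorem~\ref{th.rule}, every maximal vertical run of free nodes is climbed once per period. The climbs and the initial descent cost at most $3|F|$ moves.
\epf

\section{Proofs of Theorem~\ref{th.tunnel} and Proposition~\ref{prop.low}}
\label{sec.pr2}
In the next two lemmas, the assumptions of Theorem~\ref{th.tunnel} are in force, the lattice has mesh $h$, and $F$ consists of the nodes with $d\ge d_\ast$. Since $d$ is $1$-Lipschitz,
\begin{equation}
\label{sandwich}
\{d\ge d_\ast+\sqrt3h\}\subset\overline K\subset\{d\ge d_\ast-\sqrt3h/2\}.
\end{equation}
The sets
$$
Z^+:=Z\cap\{d>d_\ast+\sqrt3h\},\qquad Z^-:=Z\cap\{d<d_\ast-\sqrt3h/2\}
$$
are connected. The first lies in $\overline K$ and the second misses $\overline K$. We put $Z^0:=Z\cap\{|d-d_\ast|\le2h\}$ and call a point $\bldr\in Z^0$ \emph{inner} if $\bpi(\bldr)$ is at distance at least $\delta_s/2$ from $\partial S$. If $\partial S=\emptyset$, all points of $Z^0$ are inner.
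\begin{lemma}
\label{lem.lin}
For $\bldr\in Z^0$, $N:=N[\bpi(\bldr)]$, and $\|A\|\le7h$,
\begin{equation}
\label{lin}
|d(\bldr+A)-d(\bldr)-\spr{N}{A}|<h/8 .
\end{equation}
If $\bldr$ is inner, then also $\bldr+A\in Z$, and $\|\bpi(\bldr+A)-\bpi(\bldr)\|<\delta_s/2$ in the case $\partial S\ne\emptyset$.
\end{lemma}
\pf
Let $\bldr=\blds+aN$. By Assumption~\ref{ass.ball},
\begin{gather*}
d(\bldr+A)\le\|aN+A\|\le a+\spr{N}{A}+\frac{\|A\|^2}{2a},\\
d(\bldr+A)\ge d_+-\|(d_+-a)N-A\|\ge a+\spr{N}{A}-\frac{\|A\|^2}{2(d_+-a)} .
\end{gather*}
Both $a$ and $d_+-a$ are at least $\rho-2h\ge198h$, and $49/396<1/8$. This proves \eqref{lin}.
\par
On the ball of radius $7h$ about $\bldr$, we have $|d-d_\ast|\le9h$. So the ball lies in $Z$ unless it contains a point of a normal erected at $\partial S$. Let $\partial S\neq\emptyset$, and let $\bldr'=\blds'+a'N(\blds')$ lie in the ball, where $\blds'\in S$ and $0<a'<d_+$. Assumption~\ref{ass.ball} gives $\spr{\blds'-\blds}{N(\blds)}\le\|\blds'-\blds\|^2/(2d_+)$, and the same with $\blds$ and $\blds'$ exchanged. Hence
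$$
\spr{\bldr'-\bldr}{\blds'-\blds}\ge\Big(1-\frac{a+a'}{2d_+}\Big)\|\blds'-\blds\|^2,\qquad
\|\blds'-\blds\|\le\frac{7h\,d_+}{\rho-9h}<\frac{8h\,d_+}{\rho}\overset{\eqref{mesh}}{\le}\frac{\delta_s}{2}.
$$
If $\bldr$ is inner, this shows that $\blds'\notin\partial S$, and the remaining claims follow.
\epf
\begin{lemma}
\label{lem.push}
There is a continuous vector field $w$ on $Z^0$ with the following properties at every point $\bldr\in Z^0$ that lies within $2h$ of an inner point.
\begin{enumerate}[{\bf i)}]
\item If $\bldr\in\overline K$, the segment from $\bldr$ to $\bldr+w(\bldr)$ lies in $Z\cap\overline K$ and ends in $Z^+$.
\item If $\bldr\notin\overline K$, the segment from $\bldr$ to $\bldr-w(\bldr)$ lies in $Z\setminus\overline K$ and ends in $Z^-$.
\end{enumerate}
\end{lemma}
\pf
Let $N_j$ be the components of $N:=N[\bpi(\bldr)]$ along the lattice axes, and put
$$
w_j:=5h\,\operatorname{sgn}N_j\cdot\max\{|N_j|-1/4,\,0\}.
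$$
Then $\|w\|\le5h$ and $\spr{N}{w}\ge5h(1-\sqrt3/4)>2.8h$. Both segments lie in $Z$ by Lemma~\ref{lem.lin}.
\par
Let $\bldr_1$ and $\bldr_2=\bldr_1+\theta w$, $\theta\ge0$, lie on the segment between $\bldr-w$ and $\bldr+w$. We claim that $\bldr_1\in\overline K$ implies $\bldr_2\in\overline K$. Let $c_1,c_2$ be the smallest cells containing these points. Both cells lie within $7h$ of $\bldr$, and $c_1$ is free. The vertices of these cells are obtained by rounding the coordinates up or down. Hence every vertex of $c_2$ has the form $\bldq+A$, where $\bldq$ is a vertex of $c_1$ and $A\in h\bz^3$ satisfies $A_jw_j\ge0$ for all $j$ and $A_j=0$ whenever $w_j=0$. If $A\ne0$, then $\spr{N}{A}\ge h/4$, and so $d(\bldq+A)>d(\bldq)\ge d_\ast$ by \eqref{lin}. Thus $c_2$ is free, as claimed.
\par
So the segment in i) lies in $\overline K$ and the segment in ii) misses $\overline K$. By \eqref{lin}, $d$ increases over the first and decreases over the second by more than $2.8h-h/8>3\sqrt3h/2$. Now \eqref{sandwich} shows that they end in $Z^+$ and $Z^-$, respectively.
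\epf
\medskip
\noindent{\bf PROOF OF THEOREM~\ref{th.tunnel}.}
The initial node is free. For one of the six lattice vectors $A$ of length $h$, we have $\spr{N}{A}\le-h/\sqrt3$, so by \eqref{lin} the robot finds a touch. By Lemma~\ref{lem.perm}, every cell $c(\bldp,i)$ examined afterwards lies in a cube that has both free and non-free vertices. On such a cube, $|d-d_\ast|\le\sqrt3h$. The robot stays within $2R$ of the examined cell, and during the initial probing it stays within $2R+h$ of its starting point. Hence $|d-d_\ast|\le2R+2h<\rho$, and the robot cannot leave $Z$ before it arrives at an end. All nodes from which it starts a step are therefore inner.
\par
{\bf Claim v).} Consider the nodes $\bldp$ from which the robot starts a step that meets $E$. They lie within $2R+\sqrt2h$ of $E$. The open cubes of side $h$ centered at them are disjoint and lie in $Z$, and $-\sqrt3h/2\le d-d_\ast\le3\sqrt3h/2$ on them. The normal through any point of such a cube meets $S(d_\ast)$ within $2\sqrt3h$ of $\bldp$, and so within $2R+5h<\rho$ of $E$.
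\par
By Assumption~\ref{ass.ball}, the principal curvatures of $S$ satisfy $\varkappa\le1/d_+$. So $|\varkappa/(1-d_\ast\varkappa)|\le1/\rho$, and
$$
\frac{1-a\varkappa}{1-d_\ast\varkappa}\le1+\frac{3h}{\rho}\le1.015\qquad\text{if }|a-d_\ast|\le3h .
$$
Integration along the normals shows that the total volume of the cubes is at most $2\sqrt3h\cdot1.015^2\mathscr{A}(E)\le4h\mathscr{A}(E)$. Thus there are at most $4\mathscr{A}(E)/h^2$ such nodes. Each has twelve states, no state is repeated (within a period, if the orbit is periodic), and a step lasts at most $5(2\pi R+2h)/v$. This gives \eqref{time}.
\par
From now on, we suppose that the robot never arrives at an end. Applying Lemma~\ref{lem.push} to the two nodes of the first touch, we see that $Z^+$ lies in the component $K$ of the orbit and $Z^-$ lies in the touched obstacle $O$. We need two more facts.
\par
(a) \emph{Within $2h$ of every inner point $\bldr\in S(d_\ast)$, there is a node at which $O$ is touched.} Indeed, a node nearest to $\bldr+hN$ is free and a node nearest to $\bldr-hN$ is not. The lattice box spanned by these two nodes lies within $(1+\sqrt3/2)h<2h$ of $\bldr$. It contains adjacent nodes $\bldp\in F$ and $\bldq\notin F$. By Lemma~\ref{lem.push}, $\bldp\in K$ and $\bldq\in O$.
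\par
(b) \emph{If the orbit is periodic, its polygon lies in $Z$; and if the polygon is contractible in $\Omega$, it is contractible in $K$.} Indeed, every point of the polygon lies within $\sqrt2h$ of an inner node and has $|d-d_\ast|\le\sqrt3h$, so it belongs to $Z^0$. The field $w$ deforms the polygon inside $Z\cap K$ into $Z^+$. The normals then carry it into $D$, inside $\Omega\cap\overline K$ by \eqref{sandwich}. The resulting loop is contractible in $\Omega$, and hence in its retract $D\subset\overline K$. The whole contraction has a connected image and so takes place in $K$.
\par
By (a), (b), and Theorem~\ref{th.rule}, we arrive at the following statement.
\par
(c) \emph{If the wall is tree-like and the orbit is periodic, the robot passes within $2h$ of every inner point of $S(d_\ast)$.}
\par
If $S$ is compact, only finitely many states are available, so the orbit and the motion are periodic.
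\par
{\bf Claim i).} Since $S$ is connected, it has a point $\blds$ at distance exactly $\delta_s/2$ from $\partial S$. By (c), the robot comes within $2h$ of $\blds+d_\ast N(\blds)$. By Lemma~\ref{lem.lin}, its projection is then at distance less than $\delta_s$ from $\partial S$. This contradicts the supposition that it never arrives at an end.
\par
{\bf Claim ii).} The surface $S(d_\ast)$ is unbounded, so by (c) the orbit is not periodic. Then no state is repeated, and $\|\bldr(t)\|\to\infty$. In an endless tunnel, $|b(t)|\to\infty$ because $B$ is proper. The sign of $b(t)$ is eventually constant by continuity.
\par
{\bf Claim iii)} is immediate from (c).
\par
{\bf Claim iv).} The path of the robot is homotopic to the polygon in $Z$, since during each step both lie in the convex $2R$-neighborhood of the examined cell. Suppose that $b(t)$ makes zero net revolutions per period. Then the polygon is homotopic in $Z$ to a multiple of a meridian moved into $Z$, and so is contractible in $\Omega$ by Assumption~\ref{ass.in}. By (b) and Theorem~\ref{th.rule}, $O$ is simply connected.
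\par
Take a meridian $\mathscr{M}$ and a loop $\mathscr{L}$ on the torus $S$ that crosses it once, transversally. Let $\mathscr{M}_a$ and $\mathscr{L}_a$ be their images under $\blds\mapsto\blds+aN(\blds)$. The loop $\mathscr{L}':=\mathscr{L}_{d_\ast+2h}\subset Z^+\subset K$ crosses the annulus swept by $\mathscr{M}_a$, $d_\ast-2h\le a\le d_+$, exactly once. The loop $\mathscr{M}_{d_+}$ is contractible in $D$, which misses $\mathscr{L}'$, so its linking number with $\mathscr{L}'$ is zero. Hence $\mathscr{M}_{d_\ast-2h}\subset Z^-\subset O$ has linking number $\pm1$ with $\mathscr{L}'\subset K$ and cannot be contracted in $O$. This contradiction completes the proof.
\epf
\medskip
\noindent{\bf PROOF OF PROPOSITION~\ref{prop.low}.}
We use the familiar adversary argument (cf.\ \cite{BrSa09}), taking $\Lambda$ as the unit of length. Consider a closed convex chamber of height $4$ and width $O(j)$, whose flat floor and ceiling contain squares of side $10j$. Its rim is smoothly rounded so that a unit ball can roll along the whole inner side. Divide the square on the ceiling into $j^2$ tiles of side $10$. Fix a smooth outlet that can replace the middle of a tile and preserves the rolling property, namely a short round pipe of radius $2$ with a flared base. With outlets on any two tiles, the chamber becomes an open tunnel that satisfies Assumptions~\ref{ass.ball} and \ref{ass.in}. For it, $j^2\le\mathscr{A}\le C_1j^2$, where $C_1$ is an absolute constant.
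\par
Run the controller in the chamber without outlets, starting at distance $d_\ast$ above the center of the floor. A path of length $\ell$ comes within distance $4$ of at most $C_2(1+\ell)$ of the $j^2$ possible outlets, where $C_2$ is absolute. So for $\ell=j^2/(2C_2)$ and a large $j$, at least two of them are not approached. Install these two. The sensory data, and hence the motion, are unchanged up to time $\ell/v$. During this time, unless it collides, the robot is within $2$ of the wall and farther than $4$ from $\partial S$. Its projection is then farther than $2>\delta_s$ from $\partial S$. So the claim holds with $c=1/(2C_1C_2)$.
\epf

\end{document}
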